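\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\DGC}{DGC-$\mathcal{F}_\rho$}

\title{A Short Convergence Proof for Center-based Clustering\\ of Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
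We give a short proof of the convergence theorem of Armacki, Bajovi\'c, Jakoveti\'c and Kar for Distributed Gradient Clustering (\DGC): from any initialization, the centers converge to a fixed point and the clusters converge in finite time. The original proof first shows that limit points are fixed points, and then uses a gap between gradient norms to trap the iterates near one of them. We trap the iterates by comparing costs, before anything is known about stationarity. One classical inequality then gives descent, convergence and stationarity, and the whole proof takes about a page. We also treat the companion theorem on consensus as $\rho\to\infty$. Its statement needs a correction when initial centers lie outside the convex hull of the data, and we prove the corrected statement, including the rate $\mathcal{O}(1/\rho)$.
\end{abstract}

\section{Introduction}

Center-based clustering summarizes a dataset by $K$ centers, with each sample charged a loss for its distance to the center that represents it. Methods for this problem typically alternate between assigning samples and moving centers, e.g., \cite{lloyd}. When the data is spread over a peer-to-peer network, each user maintains its own centers and must also bring them close to those of its neighbours. The \DGC{} family of \cite{dgc} does so by taking gradient steps on a penalized cost, for any smooth, convex and coercive loss.

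The main convergence theorem of \citet[Theorem~1]{dgc} says that the entire sequence of centers converges to a fixed point. Descent alone does not give this. The problem is non-convex, fixed points need not be isolated, samples can be tied between centers, and the cost does not confine a center whose cluster is empty. \emph{In this paper we show that one elementary inequality, used at three choices of a comparison point, does nearly all the work.}

\textbf{Literature review}. The penalized formulation was introduced for $K$-means by \cite{kar}. Building on their analysis, \cite{gc} prove convergence of centralized gradient clustering, and \cite{dgc} extend that proof to networks, using seven lemmas. The follow-up \cite{init} restates the theorem and studies initialization. The proof in \cite{dgc} is the only one we know for the general distributed theorem, and we compare it with ours in Remark~\ref{rmk:compare}.

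A second line of work studies iterations that switch among finitely many nonexpansive or paracontracting maps. Works \cite{tam} and \cite{daotam} prove local convergence near points that are fixed by every active map. \citet[Theorem~4.4]{alcantara} obtain convergence of the entire sequence if the iteration is single-valued at a limit point, while \citet[Theorem~2.2]{zaslavski} assumes that all the maps have a common fixed point. Neither hypothesis is guaranteed for \DGC. Zaslavski's proof also uses a gap argument similar to that of \cite{gc}.

Our tools come from the analysis of gradient descent on a single function. The inequality in Lemma~\ref{lm:round} is the one behind its $\mathcal{O}(1/t)$ rate, see \citet[Lemma~2.3 and Theorem~3.1]{beck}. The idea of measuring the distance to a point whose cost lies below that of all iterates appears in \cite{burachik} and \cite{kiwiel}. The local stability of optimal clusterings in Lemma~\ref{lm:clust} is found in \cite{kar} and \cite{gc}, and in abstract form in \cite{daotam}. Our observation is that this stability lets the single-function argument run near any limit point, however the clusterings switch.

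\textbf{Contributions}. We establish the following.
\begin{itemize}
\item We prove the convergence theorem of \cite{dgc} in full, for every initialization, penalty, number of center updates and tie-breaking rule. The proof quotes no outside result, and two of the five original assumptions are not needed.
\item We prove the consensus theorem \citep[Theorem~2]{dgc} after enlarging its target set to account for the initial centers. The set is unchanged if they lie in the convex hull of the data. An example shows that the original statement can fail otherwise.
\end{itemize}

\textbf{Paper organization}. Sections~\ref{sec:problem} and~\ref{sec:methods} recall the problem and the methods. Section~\ref{sec:main} states the results and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\textbf{Notation}. We write $[M]=\{1,\ldots,M\}$, $\|\cdot\|$ for the Euclidean norm, $d(x,A)$ for the Euclidean distance to a set, $co(A)$ for the convex hull, $1_m$ for the vector of ones and $\otimes$ for the Kronecker product. Gradients are taken in the first argument. As in \cite{dgc}, $x_i^t(k)$ is center $k$ of user $i$ in round $t$.

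\section{Problem formulation}\label{sec:problem}

There are $m>1$ users, placed at the vertices of an undirected graph $G=([m],E)$ with Laplacian $L$ and neighbourhoods $\calN_i$. User $i$ holds a finite dataset $\D_i$ of samples $y_{i,r}\in\R^d$, with weights $w_{i,r}>0$ such that $\sum_{i,r}w_{i,r}=1$. The full dataset is $\D=\cup_i\D_i$. A \emph{clustering} $C$ splits the sample indices of each user $i$ into $K$ possibly empty sets $C_i(1),\ldots,C_i(K)$. There are finitely many clusterings. The centers $x_i(k)\in\R^d$ of user $i$ are stacked into $\bx_i\in\R^{Kd}$, and these into $\bx\in\R^{Kmd}$. For a loss $f:\R^d\times\R^d\to[0,\infty)$ and a penalty $\rho\geq1$, the cost is\footnote{We use the normalization under which the center update in \cite{dgc} is a gradient step, so each edge is counted once.}
\begin{equation}\label{eq:cost}
J_\rho(\bx,C)=\frac1\rho\underbrace{\sum_{i\in[m]}\sum_{k\in[K]}\sum_{r\in C_i(k)}w_{i,r}f(x_i(k),y_{i,r})}_{J(\bx,C)}+\frac12\underbrace{\sum_{k\in[K]}\sum_{\{i,j\}\in E}\|x_i(k)-x_j(k)\|^2}_{\langle\bx,\bL\bx\rangle},
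\end{equation}
where $\bL=L\otimes I_{Kd}$.

\begin{assumption}\label{as:graph}
$G$ is connected.
\end{assumption}

\begin{assumption}\label{as:loss}
For each $y$, the function $f(\cdot,y)$ is differentiable, $f(x,y)\to\infty$ as $\|x\|\to\infty$, and
\[
0\leq f(x,y)-f(z,y)-\langle\nabla f(z,y),x-z\rangle\leq\frac\beta2\|x-z\|^2\quad\text{for all }x,z.
\]
\end{assumption}

\section{The family of methods}\label{sec:methods}

In this section we recall \DGC. Its parameters are a distance function $g:\R^d\times\R^d\to[0,\infty)$, a step-size $\alpha>0$ and a number $B\geq1$ of center updates. Starting from any $\bx^0$, round $t\geq0$ first forms a clustering $C^{t+1}$ such that
\begin{equation}\label{eq:assign}
r\in C_i^{t+1}(k)\ \implies\ g(x_i^t(k),y_{i,r})\leq g(x_i^t(l),y_{i,r})\quad\text{for all }l\in[K],
\end{equation}
with ties broken arbitrarily. It then sets $\bx^{t,0}=\bx^t$, performs
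\begin{equation}\label{eq:update}
\bx^{t,b+1}=\bx^{t,b}-\alpha\nabla J_\rho(\bx^{t,b},C^{t+1}),\qquad b=0,\ldots,B-1,
\end{equation}
and returns $\bx^{t+1}=\bx^{t,B}$. Only neighbours need to communicate, since
\begin{equation}\label{eq:block}
[\nabla J_\rho(\bx,C)]_{i,k}=\sum_{j\in\calN_i}\big(x_i(k)-x_j(k)\big)+\frac1\rho\sum_{r\in C_i(k)}w_{i,r}\nabla f(x_i(k),y_{i,r}).
\end{equation}
The two steps are linked by the following condition.

\begin{assumption}\label{as:order}
For all $x,y,z$, we have $g(x,y)\leq g(z,y)$ if and only if $f(x,y)\leq f(z,y)$.
\end{assumption}

\begin{remark}
Assumptions~\ref{as:graph}--\ref{as:order} are equivalent to Assumptions 2, 3 and 5 of \cite{dgc}. That work further assumes that $\D$ has $K$ distinct samples and that $g$ is a metric, and its proof uses continuity of $g$. We need none of these.
\end{remark}

\section{Main results}\label{sec:main}

Section~\ref{subsec:setup} recalls the notion of a fixed point, Section~\ref{subsec:conv} gives the convergence theorem, and Section~\ref{subsec:cons} considers $\rho\to\infty$.

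\subsection{Setting up the analysis}\label{subsec:setup}

The following definitions are those of \cite{dgc}.

\begin{definition}
$U_\bx$ is the set of clusterings that satisfy \eqref{eq:assign} for the centers $\bx$.
\end{definition}

\begin{definition}
Let $\overline U_\bx=\{C\in U_\bx:\nabla J_\rho(\bx,C)=0\}$. We call $\bx$ a fixed point if $\overline U_\bx\neq\emptyset$.
\end{definition}

For a given run of the method, we write
\[
\Phi(\bx)=\min_C J_\rho(\bx,C),\qquad F_t=J_\rho(\cdot,C^{t+1}),\qquad \ell=\beta/\rho+\lambda_{\max}(L).
\]
As a minimum of finitely many continuous functions, $\Phi$ is continuous.

\subsection{Convergence to fixed points}\label{subsec:conv}

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:graph}--\ref{as:order} hold, with $\rho\geq1$ and $0<\alpha\leq1/\ell$. For every $\bx^0\in\R^{Kmd}$, the centers $\bx^t$ produced by \DGC{} converge to a fixed point $\bx^\star$. Moreover, $U_{\bx^t}\subseteq U_{\bx^\star}$ and $C^{t+1}\in\overline U_{\bx^\star}$ for all sufficiently large $t$.
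\end{theorem}

The proof, in Appendix~\ref{app:conv}, rests on the inequality
\begin{equation}\label{eq:key}
2\alpha B\big[F_t(\bx^{t+1})-F_t(\bz)\big]\leq\|\bx^t-\bz\|^2-\|\bx^{t+1}-\bz\|^2,\qquad\bz\in\R^{Kmd}.
\end{equation}
Taking $\bz=\bx^t$ gives descent. Taking $\bz$ to be a limit point gives convergence. Leaving $\bz$ arbitrary and letting $t\to\infty$ gives stationarity.

\begin{remark}\label{rmk:compare}
After descent, the proof in \cite{dgc} sums the squared gradient norms to show that every limit point is a fixed point. It then bounds the gradients of the clusterings in $U_{\bx^\star}\setminus\overline U_{\bx^\star}$ away from zero, excludes these clusterings at late times near $\bx^\star$, and applies co-coercivity to the remaining ones. All four steps disappear here. Every clustering in $U_{\bx^\star}$ has the same \emph{cost} at $\bx^\star$, whatever its gradient, and \eqref{eq:key} involves only costs. In addition, a one-round estimate replaces the original proof of boundedness, which traces a divergent subsequence back to the last time a cluster was non-empty.
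\end{remark}

\subsection{Consensus and fixed points}\label{subsec:cons}

We next turn to the dependence of the limit on $\rho$, under the additional assumption made in \cite{dgc}. Nothing in this section is needed for Theorem~\ref{thm:conv}.

\begin{assumption}\label{as:euclid}
We have $g(x,y)=\|x-y\|$ and $\nabla f(x,y)=\gamma(x,y)(x-y)$, with $\gamma(x,y)\geq0$.
\end{assumption}

\begin{definition}
A point $\overline\bx=1_m\otimes\bz$, with $\bz\in\R^{Kd}$, is a consensus fixed point if some $C\in U_{\overline\bx}$ satisfies $\sum_{i}\sum_{r\in C_i(k)}w_{i,r}\nabla f(z(k),y_{i,r})=0$ for every $k\in[K]$.
\end{definition}

Fix $\bx^0$, let $P$ be the convex hull of $\D$ and all the initial centers, and let $\X_0$ be the set of consensus fixed points whose centers lie in $P$.

\begin{theorem}\label{thm:cons}
Let Assumptions~\ref{as:graph}--\ref{as:euclid} hold. For each $\rho\geq1$, let $\bx_\rho$ be the limit of any run of \DGC{} from $\bx^0$, with a step-size as in Theorem~\ref{thm:conv}. Then, as $\rho\to\infty$:
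\begin{enumerate}
\item $\max_{i,j}\|\bx_{i,\rho}-\bx_{j,\rho}\|=\mathcal{O}(1/\rho)$;
\item for every $\epsilon>0$ and each sufficiently large $\rho$, there is an $\overline\bx\in\X_0$ with $\|\bx_\rho-\overline\bx\|<\epsilon$ and $U_{\bx_\rho}\subseteq U_{\overline\bx}$;
\item $d(\bx_\rho,\X_0)=\mathcal{O}(1/\rho)$.
\end{enumerate}
\end{theorem}

Theorem~2 of \cite{dgc} is stated for the set $\X$ of consensus fixed points with centers in $co(\D)$. If the initial centers lie in $co(\D)$, then $\X_0=\X$. In general, $\X_0$ cannot be replaced by $\X$.

\medskip
\noindent\textbf{Example 1}. Take two adjacent users with $\D_1=\{-1\}$, $\D_2=\{1\}$, equal weights, $K=2$ and $f(x,y)=\frac12(x-y)^2$. Let $x_i^0(1)=0$ and $x_i^0(2)=10$ for both users. By induction, the first centers remain in $[-1,1]$, the second clusters remain empty, and the second centers remain at $10$. Hence $d(\bx_\rho,\X)\geq9$ for every $\rho$.

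\begin{remark}
The proof in \cite{dgc} establishes part 1 and then treats $\bx_\rho$ as convergent. Part 1 bounds only the distance to the consensus subspace, so by itself it gives neither convergence of $\bx_\rho$ nor part 3. We obtain part 2 by compactness and supply a separate argument for part 3.
\end{remark}

\begin{remark}
In part 2, $\overline\bx$ may depend on $\rho$. If closeness to $\bx_\rho$ is not required, as in the original statement, one point serves for all $\rho$. Indeed, place every center at the same minimizer of $\sum_{i,r}w_{i,r}f(\cdot,y_{i,r})$, which by projection can be taken in $co(\D)$. Every clustering then satisfies \eqref{eq:assign}, and assigning all samples to the first cluster shows that this is a consensus fixed point.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Convergence of \DGC{} follows from the basic inequality of convex gradient descent, because any clustering used near a limit point is also optimal at that point. Ties and empty clusters require no extra hypotheses. The argument covers the full step-size range of \cite{dgc} and its endpoint. It does not cover the larger steps, up to $2/\ell$, that \cite{gc} allow in the centralized setting.

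\appendix

\section{Introduction}

Appendix~\ref{app:conv} contains the complete proof of Theorem~\ref{thm:conv}. Appendix~\ref{app:cons} proves Theorem~\ref{thm:cons}.

\section{Missing proofs}

\subsection{Proofs from Section~\ref{subsec:conv}}\label{app:conv}

We use one lemma for each half of a round. The first concerns the assignment.

\begin{lemma}\label{lm:clust}
We have $U_\bx=\argmin_C J_\rho(\bx,C)$. Every $\bz\in\R^{Kmd}$ is the center of an open ball whose points $\bx$ satisfy $U_\bx\subseteq U_\bz$.
\end{lemma}

\begin{proof}
The edge terms in \eqref{eq:cost} do not depend on $C$, and the weights are positive. Hence $C$ minimizes $J_\rho(\bx,\cdot)$ exactly when each sample is assigned to a center of least loss at its user. By Assumption~\ref{as:order}, this means $C\in U_\bx$. For the second claim, fix $C'\in U_\bz$. The finitely many strict inequalities $J_\rho(\bz,C)>J_\rho(\bz,C')$, for $C\notin U_\bz$, remain true near $\bz$.
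\end{proof}

The second concerns the center update.

\begin{lemma}\label{lm:round}
If $0<\alpha\leq1/\ell$, then \eqref{eq:key} holds for all $t$ and $\bz$.
\end{lemma}

\begin{proof}
Summing Assumption~\ref{as:loss} with weights $w_{i,r}/\rho$ and adding the quadratic term gives
\[
0\leq F_t(\bz)-F_t(\bx)-\langle\nabla F_t(\bx),\bz-\bx\rangle\leq\frac\ell2\|\bz-\bx\|^2\quad\text{for all }\bx,\bz.
\]
Let $\bp=\nabla F_t(\bx^{t,b})$. The upper bound with $\alpha\ell\leq1$, followed by the lower bound, yields
\begin{align*}
F_t(\bx^{t,b+1})\leq F_t(\bx^{t,b})-\frac\alpha2\|\bp\|^2
&\leq F_t(\bz)+\langle\bp,\bx^{t,b}-\bz\rangle-\frac\alpha2\|\bp\|^2\\
&=F_t(\bz)+\frac{\|\bx^{t,b}-\bz\|^2-\|\bx^{t,b+1}-\bz\|^2}{2\alpha}.
\end{align*}
The first inequality shows that $F_t$ does not increase during the round, so the left side is at least $F_t(\bx^{t+1})$. Summing over $b=0,\ldots,B-1$ gives \eqref{eq:key}.
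\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
\emph{Descent.} By \eqref{eq:key} with $\bz=\bx^t$, and Lemma~\ref{lm:clust},
\begin{equation}\label{eq:descent}
\Phi(\bx^{t+1})\leq F_t(\bx^{t+1})\leq F_t(\bx^t)=\Phi(\bx^t).
\end{equation}

\emph{Boundedness.} Fix $k$ and let $u^t=(x_i^t(k))_{i\in[m]}$. If $C_i^{t+1}(k)$ is empty for all $i$, then $u^{t+1}=(I-\alpha L\otimes I_d)^Bu^t$. The eigenvalues of $\alpha L$ lie in $[0,1]$, so $\|u^{t+1}\|\leq\|u^t\|$. Otherwise, pick $i$ and $r\in C_i^{t+1}(k)$. The terms of $F_t(\bx^{t+1})$ in \eqref{eq:cost} are non-negative, so by \eqref{eq:descent} each is at most $\Phi(\bx^0)$. The term of $y_{i,r}$ bounds $x_i^{t+1}(k)$, by coercivity, and the edge terms then bound every $x_j^{t+1}(k)$, by connectivity. As there are finitely many samples, $\|u^{t+1}\|\leq R$ for an $R$ independent of $t$. In both cases $\|u^{t+1}\|\leq\max\{R,\|u^t\|\}$. Thus $\{\bx^t\}$ is bounded and has a limit point $\bx^\star$.

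\emph{Convergence.} By \eqref{eq:descent} and continuity of $\Phi$, we have $\Phi(\bx^\star)\leq\Phi(\bx^t)$ for all $t$. Let $W$ be the ball around $\bx^\star$ from Lemma~\ref{lm:clust}. Whenever $\bx^t\in W$, we have $C^{t+1}\in U_{\bx^t}\subseteq U_{\bx^\star}$, and hence
\[
F_t(\bx^\star)=\Phi(\bx^\star)\leq\Phi(\bx^{t+1})\leq F_t(\bx^{t+1}).
\]
Then \eqref{eq:key} with $\bz=\bx^\star$ gives $\|\bx^{t+1}-\bx^\star\|\leq\|\bx^t-\bx^\star\|$. So once the sequence enters $W$, it stays there and its distance to $\bx^\star$ does not increase. Since $\bx^\star$ is a limit point, $\bx^t\to\bx^\star$, and $U_{\bx^t}\subseteq U_{\bx^\star}$ for all large $t$.

\emph{Stationarity.} Let $C$ be a clustering used in infinitely many rounds, so that $C\in U_{\bx^\star}$. Letting $t\to\infty$ along these rounds in \eqref{eq:key} gives $J_\rho(\bx^\star,C)\leq J_\rho(\bz,C)$ for every $\bz$. Hence $\nabla J_\rho(\bx^\star,C)=0$, i.e., $C\in\overline U_{\bx^\star}$. There are finitely many clusterings, so every sufficiently late round uses such a $C$. In particular, $\bx^\star$ is a fixed point.
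\end{proof}

\subsection{Proofs from Section~\ref{subsec:cons}}\label{app:cons}

Here we use the standard fact that Assumption~\ref{as:loss} makes $\nabla f(\cdot,y)$ $\beta$-Lipschitz \citep[Theorem~2.1.5]{nesterov}. For each $\rho$, choose $C_\rho\in\overline U_{\bx_\rho}$.

\begin{proof}[Proof of Theorem~\ref{thm:cons}, parts 1 and 2]
Since $\nabla f(y,y)=0$, we may take $0\leq\gamma\leq\beta$. By \eqref{eq:block}, an update replaces $x_i(k)$ by an affine combination of itself, its neighbours' centers and samples. The weights on neighbours and samples are non-negative and total at most $\alpha(|\calN_i|+\beta/\rho)\leq1$, because $|\calN_i|=L_{ii}\leq\lambda_{\max}(L)$. The combination is therefore convex, and all centers stay in the compact set $P$.

Consequently, $\bL\bx_\rho=-\frac1\rho\nabla J(\bx_\rho,C_\rho)$ has norm $\mathcal{O}(1/\rho)$. As $G$ is connected, the kernel of $\bL$ is the consensus subspace, and part 1 follows. Also, summing \eqref{eq:block} over users cancels the edge terms and leaves
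\begin{equation}\label{eq:balance}
\sum_{i\in[m]}\sum_{r\in C_{i,\rho}(k)}w_{i,r}\nabla f(x_{i,\rho}(k),y_{i,r})=0,\qquad k\in[K].
\end{equation}
Every sequence of penalties tending to infinity has a subsequence along which
\begin{equation}\label{eq:sub}
C_\rho=C\ \text{ is constant}\qquad\text{and}\qquad\bx_\rho\to\overline\bx=1_m\otimes\bz.
\end{equation}
The sets $U_\bx$ do not depend on $\rho$, so Lemma~\ref{lm:clust} gives $C\in U_{\bx_\rho}\subseteq U_{\overline\bx}$ eventually. Passing to the limit in \eqref{eq:balance} shows that $\overline\bx\in\X_0$. Thus part 2 cannot fail along an unbounded sequence of penalties.
\end{proof}

For the rate, we need an error bound for concave constraints. Such bounds are known from the theory of constraint qualifications, see \cite{pseudo} and \cite{minchenko}. We derive ours from the bound of \cite{hoffman}: for each matrix $A$ there is a $\kappa>0$ such that $d(\bv,\{\bq:A\bq\leq b\})\leq\kappa\|(A\bv-b)_+\|_\infty$, for all $\bv$ and all $b$ for which this set is non-empty.

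\begin{lemma}\label{lm:error}
Let $Q\subset\R^n$ be a polytope and let $\varphi_j:\R^n\to\R$ be finitely many concave functions. Set $e(\bv)=\max\{0,\max_j\varphi_j(\bv)\}$ and $S=\{\bv\in Q:e(\bv)=0\}$. If the $\varphi_j$ are continuously differentiable near $\bz\in S$, then $d(\bv,S)=\mathcal{O}(e(\bv))$ for $\bv\in Q$ near $\bz$.
\end{lemma}

\begin{proof}
For $\bv\in Q$, concavity shows that $\bz$ belongs to the polyhedron
\[
\{\bq\in Q:\ \varphi_j(\bv)+\langle\nabla\varphi_j(\bz),\bq-\bv\rangle\leq0\text{ for all }j\}.
\]
Its matrix does not depend on $\bv$, so it contains a $\bv'$ with $\|\bv'-\bv\|\leq\kappa e(\bv)$, for a fixed $\kappa$. Choose $\delta>0$ such that $\|\nabla\varphi_j(\bv)-\nabla\varphi_j(\bz)\|\leq1/(2\kappa)$ for all $j$ whenever $\|\bv-\bz\|<\delta$. For such $\bv$,
\[
\varphi_j(\bv')\leq\varphi_j(\bv)+\langle\nabla\varphi_j(\bv),\bv'-\bv\rangle\leq\langle\nabla\varphi_j(\bv)-\nabla\varphi_j(\bz),\bv'-\bv\rangle\leq e(\bv)/2.
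\]
If $\bv$ is close enough to $\bz$, then $\|\bv-\bz\|+2\kappa e(\bv)<\delta$. Repeating the step $\bv\mapsto\bv'$ then stays within $\delta$ of $\bz$, at least halves $e$ each time, and converges to a point of $S$ within $2\kappa e(\bv)$ of $\bv$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}, part 3]
If the claim fails, then $\rho\,d(\bx_\rho,\X_0)\to\infty$ along a sequence satisfying \eqref{eq:sub}. It therefore suffices to prove the bound along any such sequence. Label the samples of all users by a single index $r$, let $C(k)$ collect the $k$-th clusters of all users, and put
\[
H_k(v)=\sum_{r\in C(k)}w_rf(v,y_r),\qquad M_k=\{v\in P:\nabla H_k(v)=0\}.
\]
The set $M_k$ is compact and convex, and contains $z(k)$. By Assumptions~\ref{as:loss}--\ref{as:euclid}, $f(v,y_r)=h_r(\|v-y_r\|)$, with $h_r$ convex, differentiable and strictly increasing on $[0,\infty)$. In particular, $h_r'(s)>0$ for $s>0$.

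\emph{Step 1. We claim that $M_k$ is a polytope, that $\|\cdot-y_r\|$ is affine on $M_k$ for each $r\in C(k)$, and that $d(x_{1,\rho}(k),M_k)=\mathcal{O}(1/\rho)$.} If $C(k)$ is empty, then $M_k=P$ and the claim is clear. Otherwise, write $z=z(k)$ and consider two cases.

Suppose first that $z$ and the samples of $C(k)$ are not collinear. For $r\in C(k)$ with $y_r\neq z$, let $\Lambda_r$ be the line through $z$ and $y_r$, let $n_r=(z-y_r)/\|z-y_r\|$, and let $c_r=w_rh_r'(\|z-y_r\|)>0$. With sums taken over these $r$, we have $\sum c_rn_r=\nabla H_k(z)=0$. Samples equal to $z$ contribute non-negatively to $H_k(v)-H_k(z)$, so convexity of $h_r$ gives, for $v\in P$,
\begin{align*}
H_k(v)-H_k(z)&\geq\sum c_r\big(\|v-y_r\|-\|z-y_r\|\big)\\
&=\sum c_r\big(\|v-y_r\|-\langle n_r,v-y_r\rangle\big)\geq\sum\frac{c_r\,d(v,\Lambda_r)^2}{2\operatorname{diam}P}.
\end{align*}
The last step uses $d(v,\Lambda_r)^2=\|v-y_r\|^2-\langle n_r,v-y_r\rangle^2$. Two of the lines differ, so the right side is at least $c\|v-z\|^2$ for some $c>0$. By convexity, the left side is at most $\|\nabla H_k(v)\|\|v-z\|$. Hence $\|v-z\|\leq\|\nabla H_k(v)\|/c$ on $P$, and $M_k=\{z\}$. The claim follows, since \eqref{eq:balance} and part 1 give $\|\nabla H_k(x_{1,\rho}(k))\|=\mathcal{O}(1/\rho)$.

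Suppose next that $z$ and the samples of $C(k)$ lie on a line $\Lambda$. Projecting a point outside $\Lambda$ onto $\Lambda$ strictly reduces its loss at each of these samples. Hence $M_k\subset\Lambda$, so $M_k$ is a point or a segment. If it is a segment of positive length, then $H_k$ is constant on it, so each convex summand of $H_k$ is affine on it. Such a segment contains no $y_r$ with $r\in C(k)$, for otherwise $\nabla f(y_r,y_r)=0$ would make $f(\cdot,y_r)$ constant on it, although $h_r$ is strictly increasing. Thus $\|\cdot-y_r\|$ is affine on $M_k$.

To bound the distance in this case, project all $x_{i,\rho}(k)$, $i\in[m]$, onto $\Lambda$. No term of $J_\rho(\cdot,C)$ increases, and $\bx_\rho$ minimizes this convex function, so every term is unchanged. Therefore a user holding a sample of $C(k)$ has its $k$-th center on $\Lambda$, and the $k$-th centers of neighbours have equal displacement vectors from $\Lambda$. By connectivity, all $x_{i,\rho}(k)$ lie on $\Lambda$. Identify $\Lambda$ with $\R$. At points of $\Lambda$, each $\nabla f(\cdot,y_r)$ with $r\in C(k)$ is parallel to $\Lambda$ and non-decreasing along it. By \eqref{eq:balance}, $\nabla H_k$ is then non-positive at $\min_ix_{i,\rho}(k)$ and non-negative at $\max_ix_{i,\rho}(k)$. So a point of $M_k$ lies between them, and part 1 completes the proof of the claim.

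\emph{Step 2. We restore the assignment constraints.} Let $Q=\prod_kM_k$. For $k\in[K]$, $r\in C(k)$ and $l\neq k$, consider the concave function
\[
\varphi_{r,l}(\bv)=a_r(v(k))-\|v(l)-y_r\|,\qquad\bv\in\R^{Kd},
\]
where $a_r$ is an affine function that equals $\|\cdot-y_r\|$ on $M_k$. Let $S$ be the set of $\bv\in Q$ at which all these functions are non-positive. Then $\bz\in S$, and $1_m\otimes\bv\in\X_0$ for every $\bv\in S$, with clustering $C$.

If $z(l)=y_r$, then $\varphi_{r,l}(\bz)\leq0$ forces $z(k)=y_r$. Step 1 showed that $M_k$ can contain a sample of $C(k)$ only if it is a single point, so $M_k=\{y_r\}$ and $\varphi_{r,l}\leq0$ on all of $Q$. We discard these functions, which leaves $S$ unchanged. The remaining ones are smooth near $\bz$.

By Step 1 and part 1, there are $\bv_\rho\in Q$ with $\|\bx_{i,\rho}-\bv_\rho\|=\mathcal{O}(1/\rho)$ for all $i$. In particular, $\bv_\rho\to\bz$. Since $C\in U_{\bx_\rho}$, the triangle inequality gives $e(\bv_\rho)=\mathcal{O}(1/\rho)$. Lemma~\ref{lm:error} now yields $d(\bv_\rho,S)=\mathcal{O}(1/\rho)$, and hence $d(\bx_\rho,\X_0)=\mathcal{O}(1/\rho)$.
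\end{proof}

\end{document}
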